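\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\numberwithin{theorem}{section}
\numberwithin{definition}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The EM Algorithm Can Amplify Bounded Perturbations Exponentially in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the Expectation-Maximization (EM) algorithm of emission tomography, a projected scaled gradient method, under componentwise relative errors of size at most $\eps\le 1/2$ that need not vanish. We consider problems with $n$ unknowns whose sparsity, nonzero entries, data and smallest singular value are controlled by a fixed, sufficiently large constant. On this class the worst asymptotic error in the maximum norm is $\min\{1,\eps e^{\Theta(n)}\}$, up to constant factors. In particular, for every small $\eps$ we construct a consistent problem with $O(\log(1/\eps))$ unknowns in which errors of size $2\eps$, in at most one datum per iteration, drive a pixel of constant intensity arbitrarily close to zero infinitely often. Rare independent errors do the same almost surely, although the time-averaged squared error is $O(\eps^2)$. Thus EM has no dimension-free resilience to nonvanishing perturbations, even under uniform strong convexity.
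\end{abstract}

\section{Introduction}

This paper concerns the minimization of a convex function $J$ over a closed convex set $\Omega\subseteq\R^n$ by the perturbed projected scaled gradient (PSG) iteration
\begin{equation}\label{eq:psg}
x^{k+1}=P_\Omega\bigl(x^k-\tau_kD(x^k)\nabla J(x^k)+e^k\bigr),
\end{equation}
in which $D(x^k)$ is diagonal and $e^k$ is a perturbation. A principal instance is the Expectation-Maximization (EM) algorithm of emission tomography \cite{SV,VSK}. There $J$ is the Kullback-Leibler distance between the data $b$ and $Ax$, and the $j$th diagonal entry of $D(x)$ is proportional to $x_j$.

Jin, Censor and Jiang \cite{JCJ} analyzed (\ref{eq:psg}) for strongly convex $J$ with an $L$-Lipschitz gradient and stepsizes in a compact subinterval of $(0,2/L)$. They proved convergence to the minimizer under the conditions
\begin{equation}\label{eq:jcj}
\sum_k\|e^k\|<\infty,\qquad \sum_k\|(I-D(x^k))\nabla J(x^k)\|<\infty .
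\end{equation}
Their aim was to justify superiorization \cite{CDH}, which perturbs an algorithm on purpose, for EM; see also \cite{GH}. Xu \cite{Xu} obtained weak convergence in Hilbert space, again for summable errors. Luo and Zhou \cite{LZ} proved convergence of EM under vanishing perturbations that preserve positivity and satisfy a decrease condition.

Errors in data or arithmetic are bounded, but usually do not vanish. One then hopes for an asymptotic error proportional to their size. Stability of gradient methods under such perturbations is studied in \cite{Sol,SZ} and, as input-to-state stability, in \cite{Son,CJSB}. For $D=I$ and strongly convex $J$ the unperturbed step is a contraction, so the constant of proportionality does not depend on $n$. It is natural to ask whether the theory of \cite{JCJ} can be extended in this way to the EM scaling.

We show that it cannot, and we determine the order of the loss. We allow each component of each EM iterate a relative error of at most $\eps\le1/2$. We consider the problems whose sparsity, nonzero entries, data and smallest singular value are controlled by a constant $K\ge66$ (Definition \ref{def:class}). Their objectives are strongly convex and smooth, uniformly in $n$, on a set containing all iterates after the initial one. If $E_K(n,\eps)$ is the worst value of $\limsup_k\|x^k-x^*\|_\infty$ on this class, where $x^*$ is the minimizer, then
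\begin{equation}\label{eq:main}
c\min\{1,\eps e^{cn}\}\le E_K(n,\eps)\le C\min\{1,\eps e^{Cn}\},
\end{equation}
with $c>0$ absolute and $C$ depending only on $K$ (Theorem \ref{thm:sharp}).

The lower bound is our main result. It concerns the standard EM iteration, from any positive initial point, on a consistent problem with a positive solution. The adversary has no control over the scaling and corrupts at most one datum per iteration, so that $\|e^k\|=O(\eps)$ uniformly in $n$. Sufficiently rare random errors can replace the adversary (Theorem \ref{thm:example}). The large errors occur in bursts, since the time-averaged squared error in the example is $O(\eps^2)$.

The mechanism is that a pixel close to zero needs a time proportional to $\log(1/x_j)$ to recover, and biases its neighbors in the meantime. We arrange pixels in levels of geometrically increasing intensity. The data errors can suppress only the dimmest ones directly, but $36$ suppressed pixels of one level suppress a pixel of the next. They then recover and can be used again. This reuse makes the amplification exponential in the number of pixels.

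The closest instability result known to us is that of Vansover-Hager et al.\ \cite{VSSK}. They show that two runs of mirror descent with nearby initial points can separate exponentially in the number of steps. Our quantity is instead the asymptotic distance from the solution of a strongly convex problem. Describing multiplicative dynamics near boundary fixed points in logarithmic coordinates is classical for Lotka-Volterra systems \cite{HS}. Lemma \ref{lem:transport} is a version for EM of this idea, in the spirit of Berthier's analysis of unperturbed diagonal linear networks \cite{Ber}. The upper bound in (\ref{eq:main}) is a nonlinear relative of the boundedness theorems for relaxation and projection methods \cite{BL,Mes,AH,RC}.

The example is a worst-case construction and does not model a scanner. It depends on $\eps$, which is the intensity of its dimmest pixels. Its constants are not optimized, and we do not estimate the waiting time for a burst.

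Section \ref{sec:em} specifies the perturbations and the class of problems. Section \ref{sec:upper} contains the upper bounds. In Section \ref{sec:lower} we construct the example and prove (\ref{eq:main}).

\section{The Perturbed EM Algorithm}\label{sec:em}

Throughout, $\|\cdot\|$ is the Euclidean norm. Products, quotients and logarithms of vectors, and sums of a vector and a scalar, are taken componentwise.

\subsection{Relative Perturbations}

Let $A=(a_{ij})$ be a nonnegative $m\times n$ matrix without zero rows or columns, let $b>0$, and put $s_j:=\sum_ia_{ij}$. For $x\ge0$ with $Ax>0$ define
\[
J(x):=\sum_i\Bigl(b_i\log\frac{b_i}{(Ax)_i}+(Ax)_i-b_i\Bigr),
\]
\begin{equation}\label{eq:f}
f_j(x):=\frac1{s_j}\sum_i\frac{a_{ij}b_i}{(Ax)_i}=1-\frac{\partial_jJ(x)}{s_j}.
\end{equation}
The EM operator is $T(x):=xf(x)$. We write $T_b$ when the data vary. We study the sequences
\begin{equation}\label{eq:pem}
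x^0>0,\qquad x^{k+1}=(1+\zeta^k)\,T(x^k),\qquad \|\zeta^k\|_\infty\le\eps\le\tfrac12 .
\end{equation}
This is (\ref{eq:psg}) on $\R^n_+$ with $\tau_k=1$, $D(x)=\operatorname{diag}\{x_j/s_j\}$ and $e^k=\zeta^kT(x^k)$. All iterates are positive, so the projection is inactive.

Data errors are a special case. If $|b'_i-b_i|\le\eps b_i$ for all $i$, then (\ref{eq:f}) gives $T_{b'}(x)=(1+\zeta)T_b(x)$ with $\|\zeta\|_\infty\le\eps$. Moreover, $\zeta_j=0$ unless $a_{ij}>0$ for some $i$ with $b'_i\ne b_i$.

\subsection{Uniformly Well-Conditioned Problems}

The following class excludes amplification caused by ill-conditioning of $A$ or by extreme data.

\begin{definition}\label{def:class}
For $K\ge1$, let $\mathcal P_K(n)$ consist of the pairs $(A,b)$ as above, with $n$ unknowns, such that
\begin{enumerate}
\item[(i)] each row and each column of $A$ has at most $K$ nonzero entries;
\item[(ii)] the nonzero entries of $A$ and all entries of $b$ lie in $[1/K,K]$;
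\item[(iii)] $\|Ax\|\ge\|x\|/K$ for all $x\in\R^n$.
\end{enumerate}
We denote by $E_K(n,\eps)$ the supremum of $\limsup_k\|x^k-x^*\|_\infty$ over all $(A,b)\in\mathcal P_K(n)$ and all sequences (\ref{eq:pem}).
\end{definition}

Here $x^*$ minimizes $J$ over $\R^n_+$, and we put $J^*:=J(x^*)$. The minimizer exists by coercivity and is unique by (iii). The optimality conditions make it a fixed point of $T$.

\section{Upper Bounds for Nonvanishing Perturbations}\label{sec:upper}

In this section $(A,b)\in\mathcal P_K(n)$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

\subsection{Preliminary Results}

The first lemma places the problem in the function class of \cite{JCJ}, with constants independent of $n$. From now on, $\Omega$ is the compact convex set
\[
\Omega:=\{x\in\R^n_+\mid x\le 2K^3,\ Ax\ge 1/(2K^4)\}.
\]

\begin{lemma}\label{lem:domain}
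If $x\ge0$, $Ax>0$ and $\|\zeta\|_\infty\le1/2$, then $(1+\zeta)T(x)\in\Omega$. In particular, $\Omega$ contains all fixed points of $T$ and the iterates (\ref{eq:pem}) with $k\ge1$. On $\Omega$, the map $\log f$ is bounded and Lipschitz, and $\mu I\preceq\nabla^2J\preceq LI$ with $\mu,L>0$ depending only on $K$.
\end{lemma}

\begin{proof}
We have $1/K\le s_j\le K^2$ and $a_{ij}x_j\le(Ax)_i$. Hence $T(x)_j\le s_j^{-1}\sum_{i:a_{ij}>0}b_i\le K^3$. Keeping only the $i$th term of (\ref{eq:f}) gives
\[
(AT(x))_i\ge b_i\sum_j\frac{a_{ij}x_j}{(Ax)_i}\,\frac{a_{ij}}{s_j}\ge K^{-4}.
\]
This proves the inclusion. On $\Omega$ we have $c\le(Ax)_i\le C$, so $f$ is smooth and positive there. Finally, $\nabla^2J(x)=A^T\operatorname{diag}\{b_i/(Ax)_i^2\}A$, and the singular values of $A$ lie in $[1/K,K^2]$. \qed
\end{proof}

The second lemma collects two classical EM inequalities \cite{CT,VSK}. We include the proof because we need the second one at fixed points that are not minimizers. Put
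\[
\KL_s(y,x):=\sum_js_j\bigl(y_j\log(y_j/x_j)+x_j-y_j\bigr)\ge0,\qquad 0\log0:=0.
\]

\begin{lemma}\label{lem:em}
For $x,y>0$ and any fixed point $\bar x$ of $T$,
\begin{align}
J(y)-J(x)&\le\KL_s(T(x),y)-\KL_s(T(x),x),\label{eq:em1}\\
J(x)-J(\bar x)&\le\KL_s(\bar x,x)-\KL_s(\bar x,T(x)).\label{eq:em2}
\end{align}
\end{lemma}

\begin{proof}
By concavity of the logarithm,
\[
\log\frac{(Ay)_i}{(Ax)_i}\ge\sum_j\frac{a_{ij}x_j}{(Ax)_i}\log\frac{y_j}{x_j}.
\]
Multiplying by $b_i$ and summing over $i$ gives (\ref{eq:em1}). If $\bar x_j>0$, then $f_j(\bar x)=1$, so the weights $\omega_{ij}:=a_{ij}b_i/(s_j(A\bar x)_i)$ sum to one over $i$. Hence
\[
\log f_j(x)\ge\sum_i\omega_{ij}\log\frac{(A\bar x)_i}{(Ax)_i}.
\]
Multiply by $s_j\bar x_j$ and sum over $j$. Since $\sum_js_jT(x)_j=\sum_ib_i=\sum_js_j\bar x_j$, we obtain (\ref{eq:em2}). \qed
\end{proof}

\subsection{Error Analysis}

We first show that the error is small on average, with a constant independent of the dimension.

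\begin{proposition}\label{prop:average}
Every sequence (\ref{eq:pem}) satisfies
\[
\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\bigl(J(x^k)-J^*\bigr)\le C\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|\zeta^k\|^2 .
\]
The same holds with $\|x^k-x^*\|^2$ in place of $J(x^k)-J^*$.
\end{proposition}

\begin{proof}
Let $k\ge1$ and $\hat x:=T(x^k)$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$,
\begin{align*}
\KL_s(x^*,x^{k+1})-\KL_s(x^*,\hat x)&=\sum_js_j\bigl(\hat x_j\zeta^k_j-x_j^*\log(1+\zeta^k_j)\bigr)\\
&\le C\|\zeta^k\|\,\|\hat x-x^*\|+C\|\zeta^k\|^2 .
\end{align*}
Strong convexity and (\ref{eq:em1}) give $\frac\mu2\|\hat x-x^*\|^2\le J(\hat x)-J^*\le J(x^k)-J^*$. By Young's inequality and (\ref{eq:em2}),
\[
\KL_s(x^*,x^{k+1})\le\KL_s(x^*,x^k)-\tfrac12\bigl(J(x^k)-J^*\bigr)+C\|\zeta^k\|^2 .
\]
Summation proves the first assertion, and strong convexity gives the second. \qed
\end{proof}

The next proposition bounds the height of an excursion. Its proof runs backward from the highest point, holding fixed a gap among the components of the gradient there.

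\begin{proposition}\label{prop:excursion}
Let $\eta,\sigma>0$, and let $\{x^k\}_{k\ge0}\subset\Omega$ satisfy, for all $k$ and $j$,
\begin{gather}
J(x^{k+1})\le J(x^k)-\eta\|x^{k+1}-x^k\|^2+\sigma^2,\label{eq:D}\\
|\partial_jJ(x^k)|>\sigma\ \Longrightarrow\ \partial_jJ(x^k)\,(x_j^{k+1}-x_j^k)\le0.\label{eq:S}
\end{gather}
Then $J(x^N)\le J(x^0)+(1+\Lambda^2)^n\sigma^2/(2\mu)$ for all $N$, where
\[
\Lambda:=1+L\Bigl(2/\mu+\sqrt{(1+1/(2\mu))/\eta}\,\Bigr).
\]
\end{proposition}

\begin{proof}
We may assume that $J(x^k)\le J(x^N)$ for all $k\le N$. Let $g:=\nabla J(x^N)$, and for an index set $\mathcal I$ put $r(\mathcal I)^2:=\sigma^2+\sum_{j\in\mathcal I}g_j^2$. Starting from $\mathcal I=\emptyset$, add an index $j\notin\mathcal I$ with $|g_j|\le\Lambda r(\mathcal I)$ as long as there is one. The final set and $r:=r(\mathcal I)$ satisfy
\[
\sigma^2\le r^2\le(1+\Lambda^2)^n\sigma^2,\qquad |g_j|>\Lambda r\quad(j\notin\mathcal I).
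\]
We prove by downward induction on $k\le N$ that
\begin{equation}\label{eq:ind}
g_j(x_j^k-x_j^N)\ge0\qquad(j\notin\mathcal I).
\end{equation}
This is trivial for $k=N$. If it holds for $k$, then strong convexity gives
\[
0\ge J(x^k)-J(x^N)\ge-r\|x^k-x^N\|+\tfrac\mu2\|x^k-x^N\|^2,
\]
and hence
\begin{equation}\label{eq:close}
\|x^k-x^N\|\le2r/\mu,\qquad J(x^N)-J(x^k)\le r^2/(2\mu).
\end{equation}
If $k\ge1$, then (\ref{eq:D}) and $J(x^{k-1})\le J(x^N)$ yield $\eta\|x^k-x^{k-1}\|^2\le(1+1/(2\mu))r^2$. Therefore $\|\nabla J(x^{k-1})-g\|\le(\Lambda-1)r$. For $j\notin\mathcal I$, the derivative $\partial_jJ(x^{k-1})$ thus has the sign of $g_j$ and modulus greater than $\sigma$. By (\ref{eq:S}), $g_j(x_j^{k-1}-x_j^k)\ge0$, which proves (\ref{eq:ind}) for $k-1$. The assertion is (\ref{eq:close}) for $k=0$. \qed
\end{proof}

Together, the two propositions bound the asymptotic error.

\begin{theorem}\label{thm:upper}
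If $(A,b)\in\mathcal P_K(n)$, then every sequence (\ref{eq:pem}) satisfies
\[
\limsup_{k\to\infty}\|x^k-x^*\|\le\eps e^{Cn}.
\]
\end{theorem}

\begin{proof}
Let $k\ge1$ and $\hat x:=T(x^k)$. Then
\[
\KL_s(\hat x,x^{k+1})=\sum_js_j\hat x_j\bigl(\zeta_j^k-\log(1+\zeta^k_j)\bigr)\le Cn\eps^2 .
\]
Since $\hat x$ and $x^k$ have entries at most $2K^3$, we also have
\[
\KL_s(\hat x,x^k)\ge c\|\hat x-x^k\|^2\ge\tfrac c2\|x^{k+1}-x^k\|^2-Cn\eps^2 .
\]
So (\ref{eq:em1}) gives (\ref{eq:D}) with $\eta=c/2$ and $\sigma=C\sqrt n\,\eps$, and we may assume $\sigma\ge2K^2\eps$. Next,
\[
x_j^{k+1}/x_j^k=(1+\zeta_j^k)\bigl(1-\partial_jJ(x^k)/s_j\bigr).
\]
This ratio is at most $(1+\eps)(1-2\eps)\le1$ if $\partial_jJ(x^k)>\sigma$, and at least $(1-\eps)(1+2\eps)\ge1$ if $\partial_jJ(x^k)<-\sigma$. Thus (\ref{eq:S}) holds.

Proposition \ref{prop:average} gives $\liminf_kJ(x^k)\le J^*+Cn\eps^2$. Proposition \ref{prop:excursion}, applied from every index $k\ge1$, gives $\limsup_kJ(x^k)\le\liminf_kJ(x^k)+e^{Cn}\eps^2$. Strong convexity completes the proof. \qed
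\end{proof}

\section{Exponential Amplification of Bounded Perturbations}\label{sec:lower}

We now show that the exponential factor in Theorem \ref{thm:upper} is necessary. We define the problem, find a family of boundary fixed points, and steer the iterates from one to the next. In this section $C$ denotes absolute constants. We put
\[
\alpha:=\tfrac4{101},\qquad\gamma:=\tfrac75,\qquad\text{so that}\qquad 35\alpha<\gamma<36\alpha .
\]
We fix $\eps>0$ and an integer $d\ge0$ with
\begin{equation}\label{eq:delta}
\gamma^d\eps\le\delta,
\end{equation}
where $\delta\le1/2$ is an absolute constant chosen in Proposition \ref{prop:fixed}.

\subsection{The Reconstruction Problem}

Let $H$ be the third Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. It is symmetric, $H^2=64I$, and its row sums equal $8$. Thus each row has $36$ entries $+1$ and $28$ entries $-1$. Two distinct rows both equal $+1$ in exactly $(64+8+8)/4=20$ positions. On the grid $Q:=\{1,\dots,64\}^2$, let $H_l:=H\otimes I$ for even $l$ and $H_l:=I\otimes H$ for odd $l$.

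The unknown is $x=(u,w,q)$. The vectors $u$ and $q$ are indexed by the set of \emph{nodes} $V:=\{0,\dots,d\}\times Q$, and $w$ by $\{-1,\dots,d\}\times Q$. The first component of an index is its \emph{level}, and $V_l$ is the set of nodes of level $l$. We identify a node with the corresponding coordinate of $u$. Writing $w^{(l)}$ for the part of $w$ on level $l$, define
\[
(Bw)^{(l)}:=8w^{(l)}+H_lw^{(l-1)},\qquad l=0,\dots,d .
\]
Let $B=B^+-B^-$ be the entrywise decomposition into positive and negative parts. The row sums of $B^+$ and $B^-$ are $44$ and $28$. The system matrix is
\begin{equation}\label{eq:A}
A(u,w,q):=(u+B^-w+q,\ B^+w+q,\ w).
\end{equation}
It is square, of order $n=4096(3d+4)$, with entries in $\{0,1,8\}$, and
\begin{equation}\label{eq:inv}
A^{-1}(r^1,r^2,r^3)=(r^1-r^2+Br^3,\ r^3,\ r^2-B^+r^3).
\end{equation}
Let $h_j:=\gamma^l\eps$ for $j\in V_l$. The true image and the exact data are
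\[
x^*:=(h,1,1),\qquad b:=Ax^*=(h+29,\ 45,\ 1).
\]
For $i\in V_0$, let $b^{[i]}$ be obtained from $b$ by subtracting $2\eps$ from the $i$th entry of the first block. The admissible data vectors are
\[
\mathcal B:=\{b\}\cup\{b^{[i]}\mid i\in V_0\}.
\]

Rows and columns of $A$ have at most $66$ nonzero entries. Since $\|B\|\le16$ and $\|B^+\|\le44$, (\ref{eq:inv}) gives $\|A^{-1}\|\le47$. Hence $(A,b')\in\mathcal P_{66}(n)$ for every $b'\in\mathcal B$. Each row in the first block of $A$ has $30$ nonzero entries. Therefore any sequence
\begin{equation}\label{eq:run}
x^0>0,\qquad x^{k+1}=T_{b^k}(x^k),\qquad b^k\in\mathcal B,
\end{equation}
has the form (\ref{eq:pem}) for the data $b$, with $\|\zeta^k\|^2\le30\eps^2$, and with $\zeta^k=0$ when $b^k=b$.

\subsection{Fixed Points on the Boundary}

The interaction between the nodes will be governed by the positive definite matrix
\[
G:=74I+BB^T=202(I+\alpha\Sigma).
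\]
Here $\Sigma$ is symmetric, its block $(l,l-1)$ is $H_l$ for $1\le l\le d$, and its only other nonzero blocks are the transposes of these. We call $i$ and $j$ \emph{adjacent} if $\Sigma_{ij}\ne0$. For $i\in V_l$, let $\Gamma(i)$ be the set of adjacent nodes in $V_{l-1}$, and let $\ch(i):=\{j\in\Gamma(i)\mid\Sigma_{ij}=1\}$ be the set of its \emph{children}. Both sets are empty if $l=0$. For $l\ge1$, $\Gamma(i)$ is a row or a column of the grid, and the direction alternates with $l$. Consequently:
\begin{description}
\item[(G1)] A node of positive level has $36$ children, and two distinct nodes have at most $20$ common children.
\item[(G2)] If $j$ and $j'$ are distinct nodes of $\Gamma(i)$, then $\Gamma(j)\cap\Gamma(j')=\emptyset$.
\end{description}

The next definition describes a stage at which the node $i$ is to be suppressed while the nodes of $S$ stay suppressed.

\begin{definition}
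A pair $(i,S)$ is a \emph{task of level} $r\in\{0,\dots,d\}$ if there are nodes $i_l\in V_l$, $r\le l\le d$, with $i_r=i$, such that $S=\bigcup_{l=r}^{d-1}S_l$ and
\[
i_l\in\ch(i_{l+1}),\qquad S_l\subseteq\ch(i_{l+1})\setminus\{i_l\}\qquad(r\le l<d).
\]
We associate with it the set $F:=S\cup\{i\}\cup\ch(i)$ and the data $b'\in\mathcal B$, where $b':=b$ if $r\ge1$ and $b':=b^{[i]}$ if $r=0$.
\end{definition}

We write $b'=(z+29,45,1)$. Thus $z=h$, except that $z_i=-h_i$ when $r=0$. We first solve a linearized version of the fixed point equations.

\begin{lemma}\label{lem:linear}
For any task, the only adjacent pairs in $F$ consist of $i$ and one of its children. Let $\bar y\in\R^V$ be the vector supported in $F$ with $(G\bar y)_F=z_F$, and put $p:=202\bar y$. Then
\begin{gather}
-h_i\le p_i\le-\tfrac1{100}h_i,\qquad h_j\le p_j\le\tfrac{101}{100}h_j\quad(j\in F\setminus\{i\}),\label{eq:p}\\
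(G\bar y)_v\le\tfrac{100}{101}h_v\qquad(v\in V\setminus F).\label{eq:margin}
\end{gather}
\end{lemma}

\begin{proof}
The set $F\cap V_{l-1}$ is contained in $\ch(i_l)$ for $r\le l\le d$, and is empty for $l<r$. If $j\in S_l$, then $j$ and $i_l$ are distinct nodes of $\Gamma(i_{l+1})$, so $\Gamma(j)\cap F=\emptyset$ by (G2). This proves the first assertion.

It follows that $p_j=h_j$ for $j\in S$. If $r=0$, then $p_i=-h_i$. If $r\ge1$, the remaining equations are $p_j+\alpha p_i=h_i/\gamma$ for $j\in\ch(i)$, and $p_i+\alpha\sum_{j\in\ch(i)}p_j=h_i$. They give
\[
p_i=\frac{1-36\alpha/\gamma}{1-36\alpha^2}\,h_i\in(-0.02h_i,-0.019h_i),\qquad p_j=h_j-\alpha p_i ,
\]
and (\ref{eq:p}) follows.

Now let $v\in V_l\setminus F$, so that $(G\bar y)_v=\alpha\sum_{j\in F}\Sigma_{vj}p_j$. Suppose first that $l>r$ and $v=i_l$. By (G2), $v$ has no neighbor in $F\cap V_{l+1}$. Its neighbors in $F\cap V_{l-1}$ are the at most $35$ nodes of $S_{l-1}$ and possibly $i$, whose contribution is negative. Hence
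\[
(G\bar y)_v\le35\alpha h_v/\gamma=\tfrac{100}{101}h_v .
\]
Consider any other $v$. By (G2), it has at most one neighbor in $F\cap V_{l+1}$. A node of $F\cap V_{l-1}$ contributes a positive term only if it is $i$ or a common child of $v$ and $i_l$. By (G1) there are at most $21$ such nodes. Since $\alpha|p_j|\le h_j/25$, we get
\[
(G\bar y)_v\le(\gamma+21/\gamma)h_v/25=0.656\,h_v .
\]
This proves (\ref{eq:margin}). \qed
\end{proof}

The margins in Lemma \ref{lem:linear} do not depend on $d$, which allows us to pass to the nonlinear equations with an absolute $\delta$.

\begin{proposition}\label{prop:fixed}
There is an absolute constant $\delta>0$ such that, under (\ref{eq:delta}), the following holds for every task $(i,S)$. The operator $T_{b'}$ has a fixed point $\bar x\ge0$ whose zero coordinates are exactly those in $F$. The vector $\rho:=\log f(\bar x)$, computed with the data $b'$, satisfies
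\[
\rho_i<0,\qquad\rho_j>0\quad(j\in F\setminus\{i\}),\qquad\rho_j=0\quad(j\notin F).
\]
\end{proposition}

\begin{proof}
Put $|y|_h:=\max_j|y_j|/h_j$ for $y\in\R^V$. Let $y$ be supported in $F$ with $|y|_h\le1$. Then $y$ and $B^Ty$ have entries of size at most $C\delta$, so for small $\delta$ we may define
\[
x=(u,w,q):=A^{-1}\Bigl(\frac{z+29}{1+y},\ \frac{45}{1-y},\ \frac1{1+B^Ty}\Bigr).
\]
We have $1-b'/(Ax)=(-y,\,y,\,-B^Ty)$. By (\ref{eq:A}), the gradient for the data $b'$ is
\begin{equation}\label{eq:grad}
\nabla J(x)=A^T(-y,\,y,\,-B^Ty)=(-y,0,0).
\end{equation}
By (\ref{eq:inv}), all entries of $w$ and $q$ are within $C\delta$ of $1$, and
\[
u=z-(z+29)\frac y{1+y}-45\frac y{1-y}-B\frac{B^Ty}{1+B^Ty}=z-Gy-R(y),
\]
where
\[
R(y):=\frac{zy-29y^2}{1+y}+\frac{45y^2}{1-y}-B\frac{(B^Ty)^2}{1+B^Ty}.
\]
The matrices $B$ and $G$ connect only equal or consecutive levels and have bounded absolute row and column sums. Hence $|R(y)_j|\le Ch_j^2\le C\delta h_j$, and $G$ has norm at most $C$ with respect to $|\cdot|_h$. By Lemma \ref{lem:linear}, the principal submatrix $G_{FF}$ consists of scalar blocks $202$ and at most one fixed invertible block of order $37$ on two consecutive levels. So $G_{FF}^{-1}$ also has norm at most $C$.

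Since $|\bar y|_h\le1/200$, the continuous map $y\mapsto\bar y-G_{FF}^{-1}R(y)_F$ sends the unit ball of $(\R^F,|\cdot|_h)$ into itself when $\delta$ is small. Brouwer's theorem provides a fixed point $y$, and $|y-\bar y|_h\le C\delta$. Let $\bar x$ be the corresponding $x$. Then $u_F=0$. For small $\delta$, (\ref{eq:margin}) gives
\[
u_v\ge(\tfrac1{101}-C\delta)h_v>0\qquad(v\in V\setminus F),
\]
and (\ref{eq:p}) shows that $y$ has the same signs as $\bar y$. The columns of $A$ belonging to $u$ have sum $1$. So (\ref{eq:f}) and (\ref{eq:grad}) give $f(\bar x)=(1+y,1,1)$, which proves the remaining assertions. \qed
\end{proof}

\subsection{Steering the Iterates}

Fix $x^0>0$, and let $\mathcal X$ be the set of all iterates $x^k$, $k\ge1$, of all sequences (\ref{eq:run}) that start at $x^0$. By Lemma \ref{lem:domain}, $\mathcal X\subset\Omega$. To record how deeply the coordinates can be suppressed, define
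\[
\Xi:=\Bigl\{\xi\in\R^n_+\Bigm|-\tfrac1M\log x(M)\to\xi\text{ for some sequence }\{x(M)\}_{M=1}^\infty\subset\mathcal X\Bigr\}.
\]
Constant sequences show that $0\in\Xi$. The set $\Xi$ is closed, because $\xi\ge0$ belongs to it exactly when the distance from $\xi$ to $-M^{-1}\log\mathcal X$ tends to zero.

The next lemma says that a long stay near a fixed point moves $\xi$ along a straight line.

\begin{lemma}\label{lem:transport}
Let $b'\in\mathcal B$, let $\bar x$ be a fixed point of $T_{b'}$, and let $\rho:=\log f(\bar x)$ for these data. Suppose that $\xi\in\Xi$, that $\xi_j=0$ whenever $\bar x_j>0$, and that $\xi-t\rho\ge0$ for some $t>0$. Then $\xi-t\rho\in\Xi$, and $\bar x$ lies in the closure of $\mathcal X$.
\end{lemma}

\begin{proof}
In this proof $J$ and $f$ refer to $b'$. Let $\lambda>0$ bound $\|\log f\|_\infty$ on $\Omega$, and put $P:=\{j\mid\rho_j>0\}$. Suppose first that
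\begin{equation}\label{eq:short}
2\lambda t\le\xi_j\qquad(j\in P).
\end{equation}
Choose $x(M)\in\mathcal X$ with $-M^{-1}\log x(M)\to\xi$. Let $y^k:=T_{b'}^k(x(M))\in\mathcal X$ for $0\le k\le N:=\lfloor tM\rfloor$. By (\ref{eq:short}), $y_j^k\to0$ as $M\to\infty$ for $j\in P$, uniformly in $k\le N$.

The derivative $\partial_jJ(\bar x)=s_j(1-e^{\rho_j})$ vanishes where $\bar x_j>0$ and is nonnegative outside $P$. Strong convexity therefore gives, uniformly in $k\le N$,
\[
J(y^k)-J(\bar x)\ge\tfrac\mu2\|y^k-\bar x\|^2-o(1).
\]
On the other hand, summing (\ref{eq:em2}) yields
\[
\sum_{k<N}\bigl(J(y^k)-J(\bar x)\bigr)\le\KL_s(\bar x,x(M))=o(M),
\]
since $\xi$ vanishes on the support of $\bar x$. Hence $M^{-1}\sum_{k<N}\|y^k-\bar x\|^2\to0$. In particular, $\bar x$ lies in the closure of $\mathcal X$. As $\log f$ is Lipschitz on $\Omega$,
\[
-\frac1M\log y^N=-\frac1M\log x(M)-\frac1M\sum_{k<N}\log f(y^k)\longrightarrow\xi-t\rho .
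\]

In the general case, fix $0<t'<t$. For $0\le s\le t'$, the vector $\xi-s\rho$ is nonnegative and vanishes on the support of $\bar x$. Its coordinates $j\in P$ are at least $(t-t')\rho_j>0$. So finitely many steps satisfying (\ref{eq:short}) lead from $\xi$ to $\xi-t'\rho$. Let $t'\uparrow t$ and use the closedness of $\Xi$. \qed
\end{proof}

We now apply the lemma recursively. For $S\subseteq V$, let $\mathcal O(S)$ be the set of all $\xi\in\R^n_+$ supported in $S$. Working with the whole cone $\mathcal O(S)$ allows us to prescribe the recovery time of every suppressed pixel.

\begin{proposition}\label{prop:steer}
If $(i,S)$ is a task and $\mathcal O(S)\subseteq\Xi$, then $\mathcal O(S\cup\{i\})\subseteq\Xi$, and $\inf_{x\in\mathcal X}x_i=0$.
\end{proposition}

\begin{proof}
We use induction on the level $r$ of the task. We first claim that
\begin{equation}\label{eq:children}
\mathcal O(S\cup\ch(i))\subseteq\Xi .
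\end{equation}
For $r=0$ this is the hypothesis. For $r\ge1$, list the children of $i$ as $j_1,\dots,j_{36}$. Each pair $(j_a,S\cup\{j_1,\dots,j_{a-1}\})$ is a task of level $r-1$. Applying the induction hypothesis for $a=1,\dots,36$ gives (\ref{eq:children}).

Take $\bar x$ and $\rho$ from Proposition \ref{prop:fixed}. Let $\xi'\in\mathcal O(S\cup\{i\})$ with $\xi'_i>0$, and put
\[
t:=\xi_i'/|\rho_i|,\qquad\xi:=\xi'+t\rho .
\]
The signs of $\rho$ show that $\xi_i=0$ and $\xi\in\mathcal O(S\cup\ch(i))$. Thus $\xi\in\Xi$, and $\xi$ vanishes outside $F$. Lemma \ref{lem:transport} gives $\xi'=\xi-t\rho\in\Xi$. It also places $\bar x$, which has $\bar x_i=0$, in the closure of $\mathcal X$. Vectors $\xi'$ with $\xi'_i=0$ lie in $\Xi$ by hypothesis. \qed
\end{proof}

\subsection{The Lower Bound}

We can now describe the behavior of EM on the example.

\begin{theorem}\label{thm:example}
There are absolute constants $\delta,\pi_0,C>0$ with the following property. Let $\eps>0$ and $d\ge0$ satisfy $(7/5)^d\eps\le\delta$, and consider the problem (\ref{eq:A}) with $n=4096(3d+4)$ unknowns. Let $i\in V_d$, so that $x_i^*=(7/5)^d\eps$, and let $x^0>0$ be arbitrary.
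\begin{enumerate}
\item[(i)] Some sequence (\ref{eq:run}) satisfies $\liminf_kx_i^k=0$.
\item[(ii)] Let $0<\pi\le\pi_0$. Draw the $b^k$ independently, equal to $b$ with probability $1-\pi$ and otherwise uniform on $\mathcal B\setminus\{b\}$. Then $\liminf_kx_i^k=0$ almost surely.
\item[(iii)] Every sequence (\ref{eq:run}) satisfies $\limsup_N\frac1N\sum_{k=1}^N\|x^k-x^*\|^2\le C\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The pair $(i,\emptyset)$ is a task of level $d$, and $\mathcal O(\emptyset)=\{0\}\subseteq\Xi$. By Proposition \ref{prop:steer}, for every positive initial point and every $\theta>0$, some nonempty finite string of admissible data leads to $x_i<\theta$. Concatenate such strings for $\theta=1,1/2,1/3,\dots$, each starting from the current iterate.

(iii) This follows from Proposition \ref{prop:average}, since $\|\zeta^k\|^2\le30\eps^2$.

(ii) By Proposition \ref{prop:average} and the strong law of large numbers, the upper limit in (iii) is almost surely at most $C\pi\eps^2$. Choose $\pi_0<1$ with $C\pi_0<1/4$. Then the iterates almost surely visit the ball
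\[
U:=\{x\mid\|x-x^*\|\le\eps/2\}
\]
infinitely often. This ball is compact and consists of positive vectors.

Fix $\theta>0$. By the proof of (i), each point of $U$ is led to $\{x_i<\theta\}$ by a finite string. By continuity, the same string works on a neighborhood of that point, so finitely many strings suffice for all of $U$. Hence, at each visit to $U$, the conditional probability of a later visit to $\{x_i<\theta\}$ is bounded below by a fixed positive number. By L\'evy's zero-one law, $x_i^k<\theta$ infinitely often, almost surely. Take $\theta=1,1/2,1/3,\dots$ to conclude. \qed
\end{proof}

With $d$ maximal we have $n=O(\log(1/\eps))$ and $x_i^*>5\delta/7$, as announced in the abstract. The effect is due to switching. If one vector of $\mathcal B$ is used throughout, then EM converges \cite{VSK}, and by (iii) its limit lies within $O(\eps)$ of $x^*$.

The example also applies to the inner perturbations used in superiorization. The points $y^k:=T_b(x^{k-1})$ satisfy $y^{k+1}=T_b(y^k+\eps v^k)$ with $v^k:=\zeta^{k-1}y^k/\eps$. Here $\|v^k\|\le C$, the perturbed points are positive, and $\liminf_ky_i^k=0$ whenever $\liminf_kx_i^k=0$.

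Finally, we combine the example with Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:sharp}
Let $K\ge66$. There are an absolute constant $c>0$ and a constant $C_K$ such that, for all $n\ge1$ and $0<\eps\le1/2$,
\[
c\min\{1,\eps e^{cn}\}\le E_K(n,\eps)\le C_K\min\{1,\eps e^{C_Kn}\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and Lemma \ref{lem:domain}. The choice $A=I$, $b=1$, $\zeta^k=\eps$ gives $E_K(n,\eps)\ge\eps$. For small $c$, this proves the lower bound when $n<16384$ or $\eps>\delta$.

Otherwise, let $d\ge0$ be the largest integer with $4096(3d+4)\le n$ and $\gamma^d\eps\le\delta$. Extend (\ref{eq:A}) to $n$ unknowns by an identity block with unit data. The extended problem belongs to $\mathcal P_K(n)$, and the added coordinates do not affect the others. Theorem \ref{thm:example}(i) and the maximality of $d$ give
\[
E_K(n,\eps)\ge\gamma^d\eps\ge\min\bigl\{\delta/\gamma,\ \eps\,\gamma^{\,n/12288-7/3}\bigr\},
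\]
which proves the lower bound. \qed
\end{proof}

\end{document}
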